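# Gauss-Seidel Methods with Oblique Direction That Match the Best Diagonally Dominant Approximate Inverse up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

For a full rank least squares problem with Gram matrix $A\in\mathbb R^{n\times n}$, we show that oblique directions can recover the benefit of a preconditioner that is neither given nor computed. Suppose that some symmetric diagonally dominant matrix $M$ makes the condition number of $MA$ at most $K$. We construct a randomized method that is given only $K$ and bounds, with ratio $\kappa$, on the extreme eigenvalues of $A$. It reaches expected relative error $\varepsilon$ with $\sqrt K\,\mathrm{polylog}(n\kappa)\log(1/\varepsilon)$ products with $A$ and nearly linear extra work per product. Up to logarithmic factors, this is the iteration bound of conjugate gradients preconditioned with the unknown $M$. We also give a deterministic greedy method, with $O(n)$ work per step when $A$ is stored. It solves systems with an inverse M-matrix in $O(n^2\log^2n\log(1/\varepsilon))$ operations, whatever the condition number. All costs refer to exact real arithmetic.

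**Keywords:** Oblique Direction, Linear Least Squares Problem, Gauss-Seidel Method, Optimal Preconditioning, Acceleration

## 1. Introduction

Consider the linear least squares problem
$$\min_{\beta\in\mathbb R^n}\|y-X\beta\|_2^2,\tag{1}$$
where $X\in\mathbb R^{m\times n}$ has full column rank and $n\ge2$. Its solution $\beta_*$ satisfies
$$A\beta=b,\qquad A=X^TX,\quad b=X^Ty.\tag{2}$$
Our methods use only $A$ and $b$, so they apply to every symmetric positive definite system.

The randomized Gauss-Seidel method of Leventhal and Lewis [1] changes one coordinate per step and has convergence factor $1-\sigma_{\min}^2(X)/\|X\|_F^2$. Bai and Wu [2] improved it by a greedy choice of the coordinate. Both methods slow down when the columns are highly correlated. Wang *et al.* [3] therefore proposed the oblique direction $e_j-(A_{ij}/A_{ii})e_i$, where $i$ is the preceding index, which minimizes (1) over two coordinates at once. Li and Zhang [4] combined it with greedy selection. Their bound gains essentially a factor $1/\Delta$, where $\Delta$ is the largest squared sine of an angle between two columns.

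However, a single pair of orthogonal columns makes $\Delta=1$. This leaves two questions. How much can oblique directions gain on a general matrix? Can that gain be obtained without knowing which pairs of columns matter?

There is a natural benchmark. For unit columns, the plane spanned by $e_i$ and $e_j$ has the $A$-orthogonal basis $e_i\pm e_j$. A simultaneous, nonnegatively weighted step along these directions and the coordinate directions has the form $\beta\leftarrow\beta+M(b-A\beta)$, with $M$ symmetric diagonally dominant (SDD). Every SDD matrix arises in this way. So suppose that
$$K^{-1}A^{-1}\preceq M\preceq A^{-1}\quad\text{for some SDD matrix }M.\tag{3}$$
If $M$ were known, preconditioned conjugate gradients would need $O(\sqrt K\log(1/\varepsilon))$ iterations.

Our main result, Theorem 8, attains this bound up to a factor $\mathrm{polylog}(n\kappa)$ without knowing $M$. Here $\kappa$ is the ratio of given bounds on the extreme eigenvalues of $A$. Although about $n^2$ directions are available, the extra work per product with $A$ is nearly linear in $n$. Thus (1) is solved, in expectation, in
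$$\mathrm{nnz}(X)\,\sqrt K\,\mathrm{polylog}(n\kappa)\log(1/\varepsilon)$$
operations. Even for $M=I$, randomized methods need $\sqrt K$ products in the worst case, up to logarithmic factors [5]. Theorem 3 is a simpler deterministic result for a method that, like the one in [4], takes one greedy oblique step at a time.

The closest earlier work is that of Jambulapati *et al.* [6], whose bounds are the best we know of. They hide logarithmic factors, as we do in the following comparison.

- For **diagonal** $M$, they compute a nearly optimal scaling with $K^{3/2}$ products, and they solve (2) with $K$ products through Jacobi scaling. They ask for the dependence $\sqrt K$ and obtain it assuming a conjectured semidefinite programming solver. We obtain $\sqrt K$ for solving (2) unconditionally. We do not output the scaling.
- For **inverse M-matrices** and Laplacian pseudoinverses, they give randomized solvers that take $n^2$ operations however cheap a product with $A$ is. Their general recovery method carries a factor $K^2$. Under (3), we replace $n^2$ by the cost of one product plus $n$, and $K^2$ by $\sqrt K$.

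Kunstner *et al.* [7] search for diagonal preconditioners during the iteration and lose a factor $\sqrt n$. The methods of [8] [9] remove a few large eigenvalues, which is a different kind of structure from (3).

Several of our tools are known. The graph in Section 3 is the greedy spanner of Althöfer *et al.* [10], in the form of Roditty and Zwick [11]. Small sets of directions that correlate with all sparse vectors were studied in [12]. Partitions with exponentially distributed radii go back to Bartal [13] and were maintained dynamically in [14]. Our filter adapts the matrix power filters of robust statistics [15]. Sums of cliques were used in [16] to handle dense Laplacians implicitly. Exponential potentials are standard in parameter-free online learning [17], and Hamiltonian dynamics are a familiar route to acceleration [18]. The new element is an accelerated iteration whose nonlinear springs are cut during the run, with an energy argument that compares it with every SDD preconditioner at once.

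Section 2 fixes the notation. Section 3 treats the deterministic method, and Section 4 the accelerated method and the main theorem. Section 5 gives consequences and an example, and Section 6 concludes.

## 2. Notation and Preliminaries

We write $s=b-A\beta$ for the residual of the current iterate and $\|z\|_*^2=z^TA^{-1}z$. Then
$$\|s\|_*^2=\|X(\beta-\beta_*)\|_2^2 .$$
Arithmetic operations, comparisons, square roots, exponentials and scalar random samples have unit cost.

Let $\mathcal N=\{\pm1,\dots,\pm n\}$ and $N=2n$. Put $e_{-i}=-e_i$, and for $u\in\mathcal N$ put $z_u=e_u^Tz$ and $X_u=Xe_u$. The vectors $e_u-e_v$ with $u\ne v$ are the vectors $\pm e_i\pm e_j$ with $i\neq j$, together with $\pm2e_i$.

A symmetric matrix $M$ is SDD if $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. Such a matrix is a nonnegative combination of the matrices $(e_u-e_v)(e_u-e_v)^T$. Hence there are numbers $m_{uv}\ge0$ with
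$$z^TMz=\sum_{u\ne v}m_{uv}(z_u-z_v)^2,\qquad\sum_{u\ne v}m_{uv}\le\tfrac12\operatorname{tr}M.\tag{4}$$

More generally, $M$ has *factor width two* [19] if it is a sum of matrices $ww^T$ in which each $w$ has at most two nonzero entries. Define
$$\tau=\inf\{\operatorname{tr}(MA):\ M\succeq A^{-1},\ M\text{ has factor width two}\}.$$
This number does not change when the columns of $X$ are rescaled. It satisfies $n\le\tau\le\|X\|_F^2/\sigma_{\min}^2(X)$, and (3) implies $\tau\le nK$.

We shall need a standard trace inequality.

**Lemma 1** If $0\preceq B'\preceq B$ and $p\ge2$ is an integer, then $\operatorname{tr}(B')^p\le\operatorname{tr}(B^{p-1}B')$.

*Proof.* Let $(\lambda_i,w_i)$ be orthonormal eigenpairs of $B'$. By Jensen's inequality, $w_i^TB^{p-1}w_i\ge(w_i^TBw_i)^{p-1}\ge\lambda_i^{p-1}$. Multiply by $\lambda_i$ and sum over $i$. ∎

## 3. Greedy Method on a Spanner

In this section $A$ is stored, and the columns are scaled to unit length. Finding the best pair of columns by inspection would cost $n^2$ operations per step. The method in Table 1 searches only a fixed list of $O(n)$ pairs. Put $h=2\lceil\log_2N\rceil$.

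**Table 1.** Greedy method on a spanner.

> **Input:** $A$, $b$ and $\beta_0$.
>
> 1. Start with the empty graph $\Gamma$ on $\mathcal N$. Visit the pairs $\{u,v\}$ in order of nondecreasing length $\|X_u-X_v\|_2$. Add a pair to $\Gamma$ unless its ends are already joined by a path of at most $h$ edges.
> 2. **For** $k=0,1,\dots$ **do**
> 3. Select an edge $\{u,v\}$ of $\Gamma$ that maximizes $|s_u-s_v|/\|X_u-X_v\|_2$.
> 4. With $d=e_u-e_v$, set $\beta_{k+1}=\beta_k+\dfrac{d^Ts}{d^TAd}\,d$, and update $s$.
> 5. **End for**

**Lemma 2** (See [10] [11]) The graph $\Gamma$ has at most $2N$ edges and can be built from $A$ in $O(n^2\log n)$ operations. Any $u\ne v$ are joined by a path of at most $h$ edges, each of length at most $\|X_u-X_v\|_2$.

*Proof.* The last assertion follows from the order in which the pairs are visited.

Every cycle has more than $h+1$ edges. If there were more than $2N$ edges, repeatedly deleting vertices of degree at most two would leave a subgraph of minimum degree at least three. A ball of radius $h/2$ in it would be a tree with more than $2^{h/2}\ge N$ vertices, which is impossible.

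For the construction, sort the pairs. From each vertex, maintain the numbers of edges in shortest paths, truncated at $h$. Each such label decreases $O(h)$ times, and each decrease causes one scan of an adjacency list. This costs $O(hN)$ operations per starting vertex. ∎

**Theorem 3** Each step of Table 1 costs $O(n)$ operations, and for every $\beta_0$,
$$\|X(\beta_k-\beta_*)\|_2^2\le\Big(1-\frac1{2h^2\tau}\Big)^k\|X(\beta_0-\beta_*)\|_2^2 .$$

*Proof.* A step scans $O(n)$ edges and reads at most two columns of $A$. Let $\gamma$ be the maximum in line 3. The step lowers $\|s\|_*^2$ by exactly $\gamma^2$.

Summing along the paths of Lemma 2 gives $|s_u-s_v|\le h\gamma\|X_u-X_v\|_2$ for all $u,v$. A vector $w$ with at most two nonzero entries is a combination of the $A$-orthogonal vectors $e_i+e_j$ and $e_i-e_j$ for some $i\neq j$. The Cauchy-Schwarz inequality therefore gives $(w^Ts)^2\le2h^2\gamma^2\,w^TAw$.

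If $M=\sum ww^T\succeq A^{-1}$ has factor width two, it follows that
$$\|s\|_*^2\le s^TMs\le2h^2\gamma^2\operatorname{tr}(MA).$$
Take the infimum over $M$. ∎

**Remark** Minimizing over both selected coordinates, as in [3] [4], gains at least as much as line 4, so Theorem 3 also holds for that update.

## 4. Accelerated Method

From now on, $A$ is accessed only through products, and its diagonal is arbitrary. After multiplying (2) by a scalar, we assume
$$\kappa^{-1}I\preceq A\preceq I\tag{5}$$
with $\kappa$ known. Since (3) holds with $M=I$ and $K=\kappa$, we may assume $K\le\kappa$. Put
$$L=\max\{L_0,\lceil\log_2(n\kappa)\rceil\},\qquad T=\lceil C_2\sqrt K\,L^4\rceil .$$
The constant $C_1$ below and the constants $C_2$, $L_0$ are sufficiently large absolute constants, chosen in this order.

The method regards the residual $s$ as a velocity and a sum $g$ of residuals as a position. Springs between pairs of indices restrain $g$. A spring that is too stiff for an explicit step is cut, and each cut is caused by a *test vector*. We show that the test vectors are small in total. Because $M\preceq A^{-1}$, the remaining springs then keep $g^TMg$ small. Hence the average residual $g/T$ is small.

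### 4.1. Links and Splitting

The method consists of *trials*, each with a parameter $E>0$. The *scales* of a trial are the numbers $\rho=2^j\sqrt E$ with $|j|\le L$. For each scale we keep $3L$ partitions of $\mathcal N$, called *layers*. Initially every layer has a single cell.

A *link* is a triple $a=(\ell,u,v)$, where $u\ne v$ lie in the same cell of layer $\ell$. If this layer has scale $\rho$, the direction of the link is
$$d_a=(e_u-e_v)/\rho .$$
Links come in opposite pairs. The partitions are only refined, so links only disappear. Their initial number $\nu$ satisfies $\ln\nu=O(L)$.

Given a test vector $z$, the procedure $\mathrm{Split}(z)$ treats every cell $C$ with $|C|\ge2$, in every layer, as follows. Let $\rho$ be the scale of the layer.

1. Let $\mu$ be a median of the values $z_u/\rho$, $u\in C$, chosen among these values.
2. Draw $\xi$ from the exponential distribution of rate $8L$. If $\xi>1/4$, abandon the trial.
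3. Replace $C$ by the middle part, where $|z_u/\rho-\mu|\le\frac12-\xi$, and the two outer parts above and below it. Discard empty parts.
4. Treat the outer parts recursively, with new draws.

**Lemma 4** (a) A completed call of $\mathrm{Split}(z)$ leaves only links with $|d_a^Tz|\le1$. It uses at most $N$ draws per layer and $nL^{O(1)}$ operations.

(b) Let each test vector depend arbitrarily on the past. Except with probability $O(L2^{-L})$, either the trial is abandoned or the following holds for all $u\ne v$ and all scales $\rho$. If every test vector satisfies
$$|z_u-z_v|\le\rho/(100L^2),\tag{6}$$
then $u$ and $v$ stay in a common cell in at least one layer of scale $\rho$.

*Proof.* Every resulting cell is a singleton or a middle part, and every middle part is nonempty. Each outer part has at most $|C|/2$ elements, so the recursion has depth at most $\log_2N$. This proves (a).

For (b), fix $u$, $v$ and $\rho$. Consider a draw in a layer of scale $\rho$, for a cell containing $u$ and $v$ and a test vector satisfying (6). The index $u$ leaves the middle part exactly when $\xi>\frac12-|z_u/\rho-\mu|$. The thresholds for $u$ and $v$ differ by at most $1/(100L^2)$.

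Call the draw *critical* if $\xi$ exceeds at least one of the two thresholds, and *bad* if it exceeds exactly one. The exponential distribution is memoryless. So, given the past and given that the draw is critical, it is bad with probability at most $8L/(100L^2)=0.08/L$.

If $\xi\le1/4$, then (6) prevents $u$ and $v$ from going to opposite outer parts. Thus only a bad draw separates them, and every other critical draw at least halves their common cell. In a trial that is not abandoned, each layer therefore has at most $\log_2N\le2L$ critical draws.

Separating $u$ and $v$ in all $3L$ layers requires $3L$ bad draws among the first $6L^2$ critical draws. This has probability at most
$$\binom{6L^2}{3L}\Big(\frac{0.08}L\Big)^{3L}\le(0.16e)^{3L}\le8^{-L}.$$
There are at most $4^{L+1}(2L+1)$ choices of $u$, $v$ and $\rho$, and a union bound completes the proof. ∎

### 4.2. Weights and Filtering

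A *block* consists of two subsets $U,V$ of one cell of a layer $\ell$, together with positive numbers $\alpha_u$ for $u\in U$ and $\alpha'_v$ for $v\in V$. It gives the link $(\ell,u,v)$ the weight $\alpha_u\alpha'_v$.

A *weight system* $W=(W_a)$ is a sum of blocks whose total size $\sum(|U|+|V|)$ is at most $nL^{O(1)}$. When cells are refined, the blocks are restricted to the new cells, which does not increase their total size. We associate with $W$ the SDD matrix
$$H=\sum_aW_ad_ad_a^T .$$
Sums over $a$ always run over the current links.

**Lemma 5** For a weight system, each of the following takes $nL^{O(1)}$ operations: multiplying by $H$, drawing a centered Gaussian vector with covariance $H$, and computing $\sum_aW_a$, $\sum_aW_ad_a$ or $\sum_{|d_a^Tz|>\sigma}W_a$ for $\sigma>0$.

For $\omega>0$ and any vectors $g,s$, the weights $\omega e^{d_a^Tg}$ and the weights $\omega\mathbf 1[d_a^Ts>1]$ are weight systems that can be formed at the same cost.

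*Proof.* In one block, let $P=\sum\alpha_u$ and $P'=\sum\alpha'_v$, and let $\bar z$, $\bar z'$ be the corresponding weighted means of $z$. Then
$$\sum_{u,v}\alpha_u\alpha'_v(z_u-z_v)^2=P'\sum_u\alpha_u(z_u-\bar z)^2+P\sum_v\alpha'_v(z_v-\bar z')^2+PP'(\bar z-\bar z')^2 .$$
This gives a factorization $H=FF^T$ in which $F$ and $F^T$ can be applied in time proportional to $n$ plus the total size. Products and samples follow. The three sums are obtained from products of one-dimensional sums, using sorting and prefix sums for the last one.

The exponential weights need one block per cell, with $\alpha_u=\omega e^{g_u/\rho}$ and $\alpha'_v=e^{-g_v/\rho}$.

For the indicator weights, sort each cell $C$ by the values of $s$. For each $u$, the set $\{v\in C:s_v<s_u-\rho\}$ is an initial segment, hence a disjoint union of $O(L)$ dyadic intervals. Grouping by these intervals gives blocks of total size $O(L|C|)$. ∎

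The procedure $\mathrm{Filter}(W)$ performs $C_1L^4$ rounds, each with the current matrix $H$.

1. Draw a centered Gaussian vector $\zeta$ with covariance $H$. Compute $z=A(HA)^L\zeta$ and $q=z^THz$.
2. If $z=0$ or $q<\|z\|_*^2/2400$, end the round.
3. Among the numbers $\sigma=2^j\|z\|_*/\sqrt E$, $-7\le j\le L$, choose one that maximizes $\sigma^2\sum_{|d_a^Tz|>\sigma}W_a$. Call $\mathrm{Split}(z/\sigma)$.

Since $z=Aw$ for a known vector $w$, the number $\|z\|_*^2=w^Tz$ is available. A call of Filter uses $O(L^5)$ products with $A$ and $nL^{O(1)}$ other operations.

**Lemma 6** Suppose that $\sum_aW_a\le E$ when Filter is called.

(a) If the call is completed, the sum of the squared norms $\|\cdot\|_*^2$ of its test vectors is at most $O(L)$ times the total weight of the links that it removes.

(b) Except with probability $e^{-L^4}$, either the trial is abandoned or the call ends with $H\preceq A^{-1}/12$.

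*Proof.* Consider a round that reaches step 3, and put $t_a=|d_a^Tz|$. By (5), $t_a\le2^{L+1}\|z\|_*/\sqrt E$. The links with $t_a\le2^{-7}\|z\|_*/\sqrt E$ contribute at most $2^{-14}\|z\|_*^2\le q/2$ to $q=\sum W_at_a^2$. The other links lie in $L+8\le2L$ ranges $\sigma<t_a\le2\sigma$. Hence the chosen $\sigma$ satisfies
$$\sigma^2\sum_{t_a>\sigma}W_a\ge\frac q{16L}.\tag{7}$$
By Lemma 4(a), all links in this sum are removed. Moreover,
$$\|z/\sigma\|_*^2\le2400\,q/\sigma^2\le38400\,L\sum_{t_a>\sigma}W_a,$$
which proves (a).

For (b), put $B=A^{1/2}HA^{1/2}$, $p=2L+2$ and $\Phi=\operatorname{tr}B^p$. The matrix $B$ can only decrease during the call. Initially $\operatorname{tr}B\le4^{L+1}$, so $\Phi\le4^{(L+1)p}$.

Consider a round with $\|B\|_2>1/12$, and condition on the past. The vector $A^{-1/2}z$ is Gaussian with covariance $B^{p-1}$. Thus $\mathbb Eq=\Phi$, and Hölder's inequality gives
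$$\mathbb E\|z\|_*^2=\operatorname{tr}B^{p-1}\le n^{1/p}\,\Phi/\|B\|_2\le24\,\Phi .$$
We use three events.

- Since $\mathbb Eq^2\le3\Phi^2$, the Paley-Zygmund inequality gives $q\ge\Phi/2$ with probability at least $1/12$.
- By Markov's inequality, $\|z\|_*^2\le1200\,\Phi$ with probability at least $0.98$.
- By a Gaussian tail bound over the at most $N^2$ pairs $u,v$, we have $t_a^2\le8L\,\mathbb Et_a^2$ for all links with probability at least $0.99$.

All three hold with probability at least $1/20$. In that case the round reaches step 3. Let $B'$ be the matrix after it. By Lemma 1 and (7),
$$\Phi-\operatorname{tr}(B')^p\ge\operatorname{tr}\big(B^{p-1}(B-B')\big)\ge\sum_{t_a>\sigma}W_a\,\mathbb Et_a^2\ge\frac{q}{128L^2}\ge\frac\Phi{256L^2}.$$
While $\|B\|_2>1/12$ we have $\Phi>12^{-p}$, so there can be only $O(L^4)$ such successful rounds. A binomial tail bound proves (b) when $C_1$ is large enough. ∎

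### 4.3. The Method and Its Convergence

One trial is listed in Table 2. The residual $s$ is recomputed whenever $\beta$ changes.

**Table 2.** One trial of the accelerated method.

> **Input:** $\beta$ and $E$.
>
> 1. Initialize the layers. Set $g=0$ and $\omega=E/(2\nu)$.
> 2. **For** $t=1$ to $T$ **do**
> 3. **While** the set $\mathcal V=\{a:d_a^Ts>1\}$ is nonempty: give each link of $\mathcal V$ the weight $E/(T|\mathcal V|)$, give the other links weight zero, and call Filter. If at least half of $\mathcal V$ survives, make the *correction* $\beta\leftarrow\beta+Hs$ with the final $H$. Abandon the trial if it has made more than $4T$ corrections.
> 4. Call Filter with the weights $W_a=\omega e^{d_a^Tg}$.
> 5. Compute $x=\omega\sum_ae^{d_a^T(g+s)}d_a$. Set $\beta\leftarrow\beta+x$ and call $\mathrm{Split}(Ax)$. Then set $g\leftarrow g+s$, using the new residual, and $\beta^{(t)}=\beta$.
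> 6. **End for**
>
> **Output:** $\bar\beta=\frac1T\sum_t\beta^{(t)}$.

A pass through line 3 without a correction leaves $s$ unchanged and at least halves $|\mathcal V|$. There are therefore only $O(L)$ consecutive passes of this kind. So every trial calls Filter $O(TL)$ times, whatever the value of $E$ and the random outcomes.

The analysis uses the energy
$$\mathcal E=\tfrac12\|s\|_*^2+\Psi,\qquad\Psi=\omega\sum_ae^{d_a^Tg}.$$

**Lemma 7** Suppose that $\|s\|_*^2\le E$ at the start of a trial and that no draw $\xi$ exceeds $1/4$. Suppose also that every call of Filter with total weight at most $E$ ends with $H\preceq A^{-1}/12$. Then the trial is completed, it ends with $\mathcal E\le E$, and its test vectors satisfy
$$\sum_z\|z\|_*^2=O(L^2E).\tag{8}$$
The constant in (8) does not depend on $C_2$.

*Proof.* Initially $\mathcal E\le E$. We show inductively that no line increases $\mathcal E$. In particular, every call of Filter has total weight at most $E$.

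Removing links can only lower $\Psi$. In a correction, $HAH\preceq H$, and every surviving link of $\mathcal V$ has $d_a^Ts>1$. Hence
$$\|s-AHs\|_*^2\le\|s\|_*^2-s^THs\le\|s\|_*^2-\frac E{2T}.$$
Each correction lowers $\mathcal E$ by at least $E/(4T)$, so the limit of $4T$ corrections is not exceeded.

At the start of line 5, all links satisfy $|d_a^Ts|\le1$, because links come in opposite pairs. The weights $W_a$ of line 4 satisfy $H\preceq A^{-1}/12$. Put
$$z=Ax,\qquad s'=s-z,\qquad\widetilde W_a=W_ae^{d_a^Ts}.$$
Then $x=\sum\widetilde W_ad_a$ and $\widetilde W_a\le eW_a$. The inequality $e^r\le1+re^r$ also gives $\widetilde W_a\le W_a+\widetilde W_a\,d_a^Ts$.

Let $r_a=d_a^Tz$. A link that survives $\mathrm{Split}(z)$ has $|r_a|\le1$ and contributes $\widetilde W_ae^{-r_a}$ to the new potential $\Psi'$. A removed link contributes zero. In both cases the contribution is at most $\widetilde W_a(1-r_a+r_a^2)$. Summing over the links present before the split gives
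$$\Psi'\le\Psi+x^Ts-x^Tz+e\,z^THz\le\Psi+x^Ts'+\tfrac14\|z\|_*^2 .$$
On the other hand, expanding $\|s'+Ax\|_*^2$ gives
$$\tfrac12\|s'\|_*^2=\tfrac12\|s\|_*^2-x^Ts'-\tfrac12\|z\|_*^2 .$$
Thus line 5 lowers $\mathcal E$ by at least $\frac14\|z\|_*^2$. This completes the induction.

It remains to add up the test vectors.

- Those of line 5 contribute at most $4E$.
- The weight removed in line 4 is lost from $\mathcal E$, so it totals at most $E$. By Lemma 6(a), line 4 contributes $O(LE)$.
- Line 3 makes $O(TL)$ calls, each with total weight $E/T$. By Lemma 6(a), it contributes $O(L^2E)$.

This proves (8). ∎

A *sweep* starts from an iterate $\beta_k$ with residual $s\ne0$. It runs one trial from $\beta_k$ for each value $E=2^j\|s\|_2^2$, $0\le j\le L$. Among $\beta_k$ and the outputs of the completed trials, it takes as $\beta_{k+1}$ a minimizer of $\frac12\beta^TA\beta-b^T\beta$. If $s=0$, the iterate is left unchanged.

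**Theorem 8** Let $A$ satisfy (3) and (5), where $K$ and $\kappa$ are given and $M$ is unknown. Each sweep uses $O(\sqrt K\,L^{11})$ products with $A$ and $n\sqrt K\,L^{O(1)}$ other operations. For every $\beta_0$,
$$\mathbb E\|X(\beta_k-\beta_*)\|_2^2\le\Big(\frac58\Big)^k\|X(\beta_0-\beta_*)\|_2^2,\qquad k=1,2,\dots\tag{9}$$

*Proof.* A sweep consists of $L+1$ trials. Each makes $O(TL)$ calls of Filter, with $O(L^5)$ products per call. Together with Lemmas 4 and 5, this gives the costs.

Let $s_0\neq0$ be the residual at the start of a sweep. By (5), one of its trials has
$$\|s_0\|_*^2\le E\le2\|s_0\|_*^2 .$$
We consider this trial. Since $n\sqrt K\le2^L$, it makes at most $2^LL^{O(1)}$ draws $\xi$, and each exceeds $1/4$ with probability $e^{-2L}$. Apply Lemma 6(b) to each of the $O(TL)$ calls of Filter, and apply Lemma 4(b). If $L_0$ is large enough, then with probability at least $1/2$ the hypotheses of Lemma 7 and the conclusion of Lemma 4(b) all hold. Assume that they do.

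For $u\ne v$, let $Y_{uv}$ be the maximum of $|z_u-z_v|$ over all test vectors. By (5) and (8), $Y_{uv}=O(L\sqrt E)$. So $100L^2Y_{uv}$ does not exceed the largest scale $2^L\sqrt E$. Let $\rho$ be the smallest scale that is at least $100L^2Y_{uv}$. Then
$$\rho^2\le4^{-L}E+O(L^4)\sum_z(z_u-z_v)^2 .$$
By Lemma 4(b), some layer of scale $\rho$ still has both links between $u$ and $v$ at the end of the trial. Each of them contributes at most $E$ to $\Psi$. Consequently, the final vector $g$ satisfies
$$|g_u-g_v|\le\rho\ln(2\nu)=O(L\rho).$$

We now use $M$ for the first time. Square the last bound, multiply by $m_{uv}$ and sum over $u\neq v$. By (3), (4) and (5), we have $\sum m_{uv}\le n\kappa\le2^L$ and $z^TMz\le\|z\|_*^2$. Hence (8) gives
$$g^TMg\le O(L^2)\Big(E+L^4\sum_zz^TMz\Big)=O(L^8E).$$
The other half of (3) gives $\|g\|_*^2\le K\,g^TMg=O(KL^8E)$, with a constant that does not depend on $C_2$.

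The residual of $\bar\beta$ is $g/T$. For $C_2$ large enough, it follows that
$$\|b-A\bar\beta\|_*^2\le E/8\le\|s_0\|_*^2/4 .$$
The quantity minimized at the end of the sweep differs from $\frac12\|s\|_*^2$ by a constant. So a sweep never increases $\|s\|_*^2$, and with probability at least $1/2$ it divides it by at least four. The conditional expected factor is at most $5/8$, and (9) follows by induction. ∎

**Remark** If $K$ is unknown, one can run separate copies with $K=1,2,4,\dots,\kappa$, give them equal shares of the work and keep the best iterate. This costs a further factor $O(L)$.

## 5. Consequences and an Example

Below, accuracy $\varepsilon\in(0,1/2)$ means $\|s\|_*^2\le\varepsilon^2\|s_0\|_*^2$, in expectation for the randomized method.

**Corollary 9** Suppose that the diagonal of $A$ and a number $K$ are given, and that some positive diagonal scaling of $A$ has condition number at most $K$. Then accuracy $\varepsilon$ is reached with $\sqrt K\,\mathrm{polylog}(nK)\log(1/\varepsilon)$ products, and $n\,\mathrm{polylog}(nK)$ further operations per product.

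*Proof.* Scale $A$ to unit diagonal. There is a diagonal matrix $D$ with $D\preceq A\preceq KD$, so (3) holds with $M=D^{-1}/K$. Also $D_{ii}\ge1/K$, whence $K^{-1}I\preceq A\preceq nI$. Apply Theorem 8 to $A/n$ with $\kappa=nK$. ∎

**Corollary 10** Suppose that $A^{-1}$ is an M-matrix, that is, its off-diagonal entries are nonpositive.

(a) If $A$ is stored, accuracy $\varepsilon$ is reached deterministically in $O(n^2\log^2n\log(1/\varepsilon))$ operations.

(b) Under (5), accuracy $\varepsilon$ is reached with $\mathrm{polylog}(n\kappa)\log(1/\varepsilon)$ products, and $n\,\mathrm{polylog}(n\kappa)$ further operations per product.

*Proof.* We use the scaling from [6]. As the inverse of a positive definite M-matrix, $A$ has nonnegative entries. Let $D=\operatorname{diag}(A\mathbf 1)$. Then $DA^{-1}D\mathbf 1=D\mathbf 1>0$, so $DA^{-1}D$ is SDD. Thus $A^{-1}$ has factor width two and $\tau=n$. Part (a) follows from Lemma 2 and Theorem 3.

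Under (5), the diagonal entries of $D$ lie in $[\kappa^{-1},\sqrt n]$. So the eigenvalues of $D^{-1}AD^{-1}$ lie in $[(n\kappa)^{-1},\kappa^2]$. This matrix satisfies (3) with $K=1$, and Theorem 8 gives (b). ∎

**Example** Let $Q^TQ$ have its eigenvalues in $[1,K]$, with $K$ fixed, and let $X_j=Q_1+\dots+Q_j$. Neighboring columns become highly correlated as $j$ grows. The matrix $[\min(i,j)]^{-1}$ is tridiagonal and SDD, and dividing it by $K$ gives a matrix $M$ satisfying (3). Moreover, $\kappa=O(n^2)$.

Here $\sigma_{\min}^2(X)\le K$, $\|X\|_F^2\ge n^2/2$ and $\Delta\ge(n-1)/(Kn)$. The bound of [4] therefore guarantees a constant error reduction only after order $n^2$ steps.

Diagonal preconditioning does not help either. If $D\preceq A$ is positive diagonal, testing with $e_1$ and $e_j-e_{j-1}$ gives $D\preceq KI$, whereas $\|A\|_2\ge n^2/3$. So every diagonal scaling has condition number at least $n^2/(3K)$.

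In contrast, a constant error reduction takes $O(n\log^2n)$ steps by Theorem 3, or $\mathrm{polylog}(n)$ products by Theorem 8. Both bounds persist if the columns are reordered and their signs are changed in an unknown way.

## 6. Conclusion

Oblique directions can reproduce the effect of the best diagonally dominant approximate inverse, up to logarithmic factors and with the accelerated dependence $\sqrt K$, without that inverse being known. A simple deterministic rule also competes, in the trace sense, with every preconditioner of factor width two.

The results are operation counts in exact arithmetic. We have not analyzed rounding errors or run numerical experiments, and the logarithmic factors in Theorem 8 are too large for it to be a practical prescription. Reducing them is one open problem. Another is to extend Theorem 8 from SDD matrices to all matrices of factor width two, for which the right column scaling is also unknown.

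## References

[1] Leventhal, D. and Lewis, A.S. (2010) Randomized Methods for Linear Constraints: Convergence Rates and Conditioning. *Mathematics of Operations Research*, **35**, 641-654.

[2] Bai, Z.Z. and Wu, W.T. (2019) On Greedy Randomized Coordinate Descent Methods for Solving Large Linear Least-Squares Problems. *Numerical Linear Algebra with Applications*, **26**, e2237.

[3] Wang, F., Li, W.G., Bao, W.D. and Lv, Z.L. (2021) Gauss-Seidel Method with Oblique Direction. *Results in Applied Mathematics*, **12**, 100180.

[4] Li, W.F. and Zhang, P.P. (2023) Greedy Randomized Gauss-Seidel Method with Oblique Direction. *Journal of Applied Mathematics and Physics*, **11**, 1036-1048.

[5] Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020) The Gradient Complexity of Linear Regression. *Conference on Learning Theory*.

[6] Jambulapati, A., Li, J., Musco, C., Shiragur, K., Sidford, A. and Tian, K. (2023) Structured Semidefinite Programming for Recovering Structured Preconditioners. arXiv:2310.18265.

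[7] Kunstner, F., Portella, V.S., Schmidt, M. and Harvey, N. (2023) Searching for Optimal Per-Coordinate Step-Sizes with Multidimensional Backtracking. *Advances in Neural Information Processing Systems*, **36**.

[8] Dereziński, M. and Sidford, A. (2025) Approaching Optimality for Solving Dense Linear Systems with Low-Rank Structure. arXiv:2507.11724.

[9] Lok, J. and Rebrova, E. (2025) Subspace-Constrained Randomized Coordinate Descent for Linear Systems with Good Low-Rank Matrix Approximations. arXiv:2506.09394.

[10] Althöfer, I., Das, G., Dobkin, D., Joseph, D. and Soares, J. (1993) On Sparse Spanners of Weighted Graphs. *Discrete & Computational Geometry*, **9**, 81-100.

[11] Roditty, L. and Zwick, U. (2011) On Dynamic Shortest Paths Problems. *Algorithmica*, **61**, 389-401.

[12] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023) Feature Adaptation for Sparse Linear Regression. *Advances in Neural Information Processing Systems*, **36**.

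[13] Bartal, Y. (1996) Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications. *IEEE Symposium on Foundations of Computer Science*, 184-193.

[14] Chechik, S. and Zhang, T. (2020) Dynamic Low-Stretch Spanning Trees in Subpolynomial Time. *ACM-SIAM Symposium on Discrete Algorithms*.

[15] Diakonikolas, I., Kane, D.M., Kongsgaard, D., Li, J. and Tian, K. (2022) Clustering Mixture Models in Almost-Linear Time via List-Decodable Mean Estimation. *ACM Symposium on Theory of Computing*.

[16] Jambulapati, A., Li, J. and Tian, K. (2025) Radial Isotropic Position via an Implicit Newton's Method. Preprint.

[17] McMahan, H.B. and Orabona, F. (2014) Unconstrained Online Linear Learning in Hilbert Spaces: Minimax Algorithms and Normal Approximations. *Conference on Learning Theory*.

[18] Fu, Q. and Wibisono, A. (2025) Hamiltonian Descent Algorithms for Optimization: Accelerated Rates via Randomized Integration Time. Preprint.

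[19] Boman, E.G., Chen, D., Parekh, O. and Toledo, S. (2005) On Factor Width and Symmetric H-Matrices. *Linear Algebra and Its Applications*, **405**, 239-248.
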